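# Bidding in day-ahead electricity markets: a short proof of strong NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Stochastic Bidding Problem (SBP), a Generation Company (GC) with linear production costs submits one bid per generator to a uniform-price market. Demand and competing bids are described by finitely many scenarios, and ties are resolved in favor of the GC. De Boeck, Fortz, Labbé, Marcotte, Marcotte and Savard showed that SBP and its variant with fixed quantities (SBP-Q) are strongly NP-hard. We give a simpler proof. It rests on one observation: if two scenarios have the same spot price, the GC's sales can differ only through bids placed exactly at that price. The proof uses no formula for the spot price, no discretization of bid prices, no cumulative quantities and no case analysis. As a complement, a telescoping identity yields short proofs of the two algorithmic results of the same authors. The relaxation in which bids are not tied to generators (SBP-R) is solvable in polynomial time, and so is SBP-Q when the number of generators is fixed.

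*Keywords:* Electricity markets, Strategic bidding, Computational complexity, Dynamic programming

## 1. Introduction

In a day-ahead electricity market, a Market Operator (MO) buys the cheapest offers until demand is covered and pays all of them the same spot price. A large Generation Company (GC) influences this price through its own bids. It must submit them before it knows the demand or the offers of its rivals.

Anderson & Philpott (2002) study this decision for general offer curves and express the expected profit as an integral along the curve. Fampa et al. (2008) attach one bid to each generator, describe the uncertainty by scenarios, and treat the resulting bilevel program by heuristics and integer programming. In the related setting of multi-unit auctions, Brânzei et al. (2023) compute a best bid vector against a list of past auctions as a longest path in an acyclic graph.

The complexity of the scenario model, called the *Stochastic Bidding Problem* (SBP), was settled by De Boeck et al. (2025). Their Theorems 2 and 3 state that SBP and its fixed-quantity variant SBP-Q are strongly NP-hard, and theirs is the only earlier proof we know. It reduces from 3-Partition, using pairs of scenarios with the *same demand and different competitor prices*. The profit is then bounded in six cases, according to the cumulative quantity offered and its effect on the spot price. The same paper gives dynamic programs for SBP-Q and for a relaxation SBP-R.

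Our main purpose is to simplify the hardness proof. We keep the outline of their reduction but use pairs of scenarios with the *same competitor price and different demands*. Subtracting the GC's sales in the two scenarios of a pair then exhibits one set of the partition directly. The only outside results needed are complementary slackness and the strong NP-completeness of 3-Partition. Independently, we shorten the derivation of the two dynamic programs.

Section 2 defines the problems and contains the entire hardness proof. Section 3 treats the algorithms, and Section 4 concludes.

## 2. The stochastic bidding problem

### *2.1. Problem description*

We use the model of De Boeck et al. (2025). The GC has a set $J$ of $m$ generators. Generator $j$ has capacity $\overline q_j$ and unit cost $c_j\in[0,\overline\pi]$, where $\overline\pi$ is the price cap. For each $j$, the GC chooses a bid $(\pi_j,q_j)$ with price $c_j\le\pi_j\le\overline\pi$ and quantity $0\le q_j\le\overline q_j$.

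A scenario $s$ is then drawn from a finite set $S$ with probability $p_s$. It specifies a demand $d_s\ge 0$ and $\tilde m$ competitor bids. Their prices lie in $(0,\overline\pi]$, and their quantities are positive and total more than $d_s$. With $b$ ranging over the bids of the GC and its competitors, the MO chooses the traded quantities $x_b$ by solving

$$
\min\Big\{\sum_b \pi_b x_b \;:\; \sum_b x_b=d_s,\quad 0\le x_b\le q_b\Big\}. \tag{1}
$$

The spot price $\pi$ is an optimal dual multiplier of the demand constraint, and the GC earns $\sum_{j\in J}(\pi-c_j)x_j$. Ties are resolved optimistically: the MO takes the highest spot price and the optimal $x$ that the GC prefers. SBP asks for bids of maximum expected profit.

### *2.2. Variants of SBP*

1. In SBP-Q, every generator offers its full capacity, $q_j=\overline q_j$, and only the prices are chosen.
2. In SBP-R, the GC submits any finite number of bids, with prices in $[0,\overline\pi]$ and total quantity at most $\sum_j\overline q_j$. If it sells $x$ units in total, it pays the cost $C(x)$ of producing them on its cheapest generators.

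### *2.3. Spot and bid prices*

By complementary slackness, a feasible $x$ and a price $\pi$ are optimal for (1) and its dual if and only if

$$
\pi_b<\pi\ \Rightarrow\ x_b=q_b, \qquad\qquad \pi_b>\pi\ \Rightarrow\ x_b=0. \tag{2}
$$

This is the usual market rule: bids below the spot price are fully traded, and bids above it are rejected. We call such a pair $(x,\pi)$ a *clearing*. Any optimal $x$ can be paired with any optimal $\pi$, so the optimistic convention says that the GC receives its largest profit over all clearings.

### *2.4. Theoretical complexity*

An instance of 3-Partition consists of positive integers $a_1,\dots,a_{3n}$ and $B$ with $\sum_j a_j=nB$ and $B/4<a_j<B/2$. The question is whether the indices can be partitioned into sets $A_1,\dots,A_n$ with $\sum_{j\in A_i}a_j=B$ for every $i$. Such sets necessarily have three elements. This problem is strongly NP-complete (Garey & Johnson, 1979).

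**Theorem 1** (De Boeck et al., 2025). *SBP and SBP-Q are strongly NP-hard, even with zero production costs, equiprobable scenarios and one competitor bid per scenario.*

*Proof.* Given an instance of 3-Partition, let generator $j$ have capacity $a_j$ and cost $0$, and set $\overline\pi=n$. For each $i\in\{1,\dots,n\}$ and each of the two demands

$$
d\in\big\{(i-1)B+\tfrac12,\ \ iB\big\},
$$

create a scenario $(i,d)$ of probability $1/(2n)$, with demand $d$ and a single competitor bid of price $i$ and quantity $nB+1$. Let $V$ be the average of $i\cdot d$ over these scenarios. All these numbers are ratios of integers polynomially bounded in $n$ and $B$.

In scenario $(i,d)$ the competitor bid cannot be fully traded, so the spot price is at most $i$ by (2). The GC sells at most $d$. Hence the expected profit is at most $V$, with equality if and only if

$$
\text{in every scenario }(i,d),\text{ the GC sells }d\text{ units at spot price }i. \tag{3}
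$$

Suppose that a partition $A_1,\dots,A_n$ exists, and bid $(i,a_j)$ for each $j\in A_i$. These bids are feasible for both problems. In scenario $(i,d)$, buying everything from $A_1,\dots,A_{i-1}$ and the remaining $d-(i-1)B\in(0,B]$ units from $A_i$ is a clearing at price $i$. So the expected profit is $V$.

Conversely, suppose that bids for either problem satisfy (3), and let $A_i=\{j:\pi_j=i\}$. The two scenarios with index $i$ both have spot price $i$, so by (2) each generator outside $A_i$ sells the same quantity in both. The GC's total sales differ by $B-\frac12$, and this difference must therefore come from $A_i$:

$$
\sum_{j\in A_i}a_j\ \ge\ B-\tfrac12 .
$$

This sum is an integer, so it is at least $B$. The $n$ sets $A_i$ are disjoint and the positive numbers $a_j$ total $nB$. Thus the $A_i$ form a partition with all sums equal to $B$. □

The choice of 3-Partition, the encoding of items as zero-cost generators, the use of two one-competitor scenarios per set, and the scenario-by-scenario target are due to De Boeck et al. (2025). What is new is the pairing of the scenarios and the subtraction argument that it permits. Together they remove three ingredients of the earlier proof.

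- *The formula for the spot price* (their Lemma 1). Their instances rely on the highest price being selected when a whole interval of prices clears the market. We never compute the spot price of a general set of bids, and for the bids built from a partition the clearing price is unique.
- *The restriction of bid prices to a finite set.* Our converse applies as written to arbitrary real prices and quantities.
- *The cumulative quantities and the six-case profit bound.* One subtraction bounds the capacity of $A_i$. Since the bound concerns capacities, it does not matter whether the offered quantities are free or fixed.

De Boeck et al. assume $m<\tilde m$ when analyzing running times. Hardness also holds under that convention: raise the cap to $4n$ and add unit competitor bids at prices $n+1,\dots,4n$ to every scenario. These bids are never traded, and the proof is unchanged.

## 3. A shorter derivation of the dynamic programs

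We now reprove the two algorithmic results of De Boeck et al. (2025, Lemmas 9 and 11). They track the change in profit as bids are added one at a time. We instead write the profit as a sum with one term per price. Additive representations of this kind appear in Anderson & Philpott (2002) and Brânzei et al. (2023), and the states used below are essentially those of De Boeck et al. Running times count arithmetic operations and comparisons, apart from an initial sorting of prices, costs and candidate quantities.

### *3.1. Profit computation*

Let $\Lambda=\{\lambda_0<\dots<\lambda_N\}$ consist of $0$, $\overline\pi$ and the competitor prices of all scenarios, and put $\lambda_{N+1}=\overline\pi+1$.

As observed by Fampa et al. (2008), the GC may restrict its prices to $\Lambda$. To see this, note that the spot price is at most $\overline\pi$, since some competitor bid is not fully traded. Round the spot price and all bid prices up to $\Lambda$. Rounding fixes the competitor prices and creates no new strict inequality, so (2) still holds. The GC therefore sells the same quantities at a price at least as high. From now on, all bid prices lie in $\Lambda$.

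Let $Q_i$ be the quantity that the GC offers at prices at most $\lambda_i$, with $Q_{-1}=0$. Let the residual demand $r_i^s$ be $d_s$ minus the quantity that competitors offer at prices strictly below $\lambda_i$. Then $Q_i$ is nondecreasing in $i$, while $r_i^s$ is nonincreasing, with $r_0^s=d_s$ and $r_{N+1}^s<0$. Define

$$
k(s)=\min\{i\ge 0: Q_i>r^s_{i+1}\}.
$$

We omit $s$ when it is fixed. The total supply strictly below $\lambda_k$ is at most the demand, and the total supply at or below $\lambda_k$ exceeds it. By (2), $\lambda_k$ is therefore the highest clearing price, and the GC's total sales $x$ satisfy

$$
Q_{k-1}\le x\le\min\{Q_k,r_k\}. \tag{4}
$$

The upper bound is attained by serving the GC before its competitors at price $\lambda_k$.

**Lemma 2.** *Let $h_0,\dots,h_{N+1}$ be real functions on $(-\infty,\sum_j\overline q_j]$ that vanish at negative arguments, and set*

$$
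f_i(Q)=\sum_{s\,:\,Q>r^s_{i+1}}p_s\Big(h_i\big(\min\{Q,r_i^s\}\big)-h_{i+1}\big(r^s_{i+1}\big)\Big). \tag{5}
$$

*Then*

$$
\sum_{s\in S}p_s\,h_{k(s)}\big(\min\{Q_{k(s)},r^s_{k(s)}\}\big)=\sum_{i=0}^N f_i(Q_i).
$$

*Proof.* A scenario contributes to $f_i(Q_i)$ exactly when $i\ge k$. For $i>k$ we have $Q_i\ge Q_{i-1}>r_i$, so $\min\{Q_i,r_i\}=r_i$. Its contributions thus telescope to $p_s\big(h_k(\min\{Q_k,r_k\})-h_{N+1}(r_{N+1})\big)$, and $h_{N+1}(r_{N+1})=0$. □

### *3.2. Dynamic programming for SBP-R*

Let $K_i=\sum_{j:\,c_j\le\lambda_i}\overline q_j$, so that $K_N$ is the total capacity. A solution of SBP-R is a sequence $0\le Q_0\le\dots\le Q_N\le K_N$.

In this subsection, $h_i(x)=\lambda_i x-C(x)$ for $0\le x\le K_N$, and $h_i(x)=0$ for $x<0$. This function is nondecreasing on $[0,K_i]$ and nonincreasing on $[K_i,K_N]$. Let $G_i$ be the set of all numbers $K_l$ and $r_l^s$, for $0\le l\le N$ and $s\in S$, that lie in $[0,K_i]$.

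**Lemma 3.** *For every solution of SBP-R, there is a solution $Q'$ of at least the same expected profit with $Q'_i\in G_i$ for all $i$.*

*Proof.* Given a solution $Q$ with indices $k(s)$, put

$$
Q_i'=\min\big(\{K_i\}\cup\{r^s_{k(s)}:k(s)>i\}\big).
$$

This sequence is nondecreasing. If $k(s)>i$, then $r^s_{k(s)}\ge Q_{k(s)-1}\ge Q_i$. Hence $Q'_i\ge\min\{K_i,Q_i\}\ge 0$, and $Q_i'\in G_i$.

Fix a scenario in which $Q$ sells $x$ at price $\lambda_k$, and let $\lambda_{k'}$ be the spot price under $Q'$. Since $Q'_{k-1}\le r_k$, we have $k'\ge k$. Under $Q'$ the GC can sell $x'=\min\{Q'_{k'},r_{k'}\}\le K_{k'}$.

Put $y=\min\{K_k,x\}$. By (4), $y\le\min\{Q'_k,r_k\}$. This minimum equals $x'$ if $k'=k$, and is at most $Q'_{k'-1}\le x'$ if $k'>k$. So $0\le y\le x'\le K_{k'}$, and

$$
h_{k'}(x')\ge h_{k'}(y)\ge h_k(y)\ge h_k(x).
$$

The profit therefore decreases in no scenario. □

**Proposition 4.** *SBP-R can be solved in $O\big(N|S|(m+\tilde m|S|)\big)$ operations.*

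*Proof.* By Lemma 3 we may require $Q_i\in G_i$. Then $h_k$ is nondecreasing on $[0,Q_k]$, so by (4) the profit in a scenario is $h_k(\min\{Q_k,r_k\})$. By Lemma 2, the expected profit is $\sum_i f_i(Q_i)$. Its maximum over nondecreasing sequences is $\max_{Q\in G_N}R_N(Q)$, where $R_0=f_0$ on $G_0$ and

$$
R_i(Q)=f_i(Q)+\max\{R_{i-1}(P):P\in G_{i-1},\ P\le Q\},\qquad Q\in G_i .
$$

The $K_l$ take at most $m+1$ values, and each scenario has at most $\tilde m+1$ distinct residual demands. Thus $|G_i|\le|G_N|=O(m+\tilde m|S|)$. Once $C$ is tabulated on $G_N$, each $f_i(Q)$ takes $O(|S|)$ operations. The inner maxima of a stage are found in one increasing scan. □

### *3.3. Dynamic programming for SBP-Q*

Here we take $h_i(x)=\lambda_i\max\{x,0\}$ in (5), so that Lemma 2 computes the expected revenue. For $A\subseteq J$, write $\overline q(A)=\sum_{j\in A}\overline q_j$.

**Proposition 5.** *SBP-Q can be solved in $O(N|S|\,m2^m)$ operations, and hence in polynomial time for fixed $m$.*

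*Proof.* Form an acyclic graph on the nodes $(i,A)$, with $0\le i\le N+1$ and $A\subseteq J$. For $i\le N$, it has two kinds of arcs:

- an arc $(i,A)\to(i+1,A)$ of length $f_i(\overline q(A))$;
- for each $j\notin A$ with $c_j\le\lambda_i$, an arc $(i,A)\to(i,A\cup\{j\})$ of length $-c_j\sum_s p_s x_j^s$, where
$$
x_j^s=\min\big\{\overline q_j,\ \max\{r_i^s-\overline q(A),0\}\big\}.
$$

A path from $(0,\emptyset)$ to $(N+1,J)$ specifies a feasible price in $\Lambda$ for each generator, together with an order on generators of equal price. Every such choice arises from a path.

In each scenario, serve the bids by nondecreasing price. At each price, serve the GC first, in the order of the path. This is a clearing at price $\lambda_k$ in which generator $j$ sells $x_j^s$ and the GC sells $\min\{Q_k,r_k\}$ in total. By Lemma 2, the length of the path is the expected profit under these clearings.

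Since $c_j\le\pi_j$, a best clearing for the GC is obtained in every scenario by serving its bids first at each price, in nondecreasing order of cost. This is one of the available orders, so a longest path solves SBP-Q. The graph has $O(Nm2^m)$ arcs, and each length takes $O(|S|)$ operations. □

For $m<\tilde m$, the bounds of Propositions 4 and 5 are no larger than those of De Boeck et al. (2025), which are $O(N\tilde m|S|^2(\log N+|S|))$ and $O(N|S|2^m(\log N+m\log m))$ respectively.

## 4. Conclusion

The strong NP-hardness of SBP and SBP-Q follows directly from the clearing rule. To serve two different demands at the same spot price, a GC must offer their difference at exactly that price. Requiring this at $n$ prices forces it to partition its generators.

The difficulty comes from giving each generator a single price. When that requirement is dropped, as in SBP-R, the problem reduces to maximizing a sum of one-variable functions over a nondecreasing sequence. Our running times are worst-case bounds, and we have not compared the algorithms numerically.
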